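# The Number of Moments Needed for Low-Noise Linear Meta-representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear meta-representation learning, $t$ regression tasks with $m$ samples each share an $r$-dimensional subspace of $\mathbb R^d$. Thekumparampil, Jain, Netrapalli and Oh showed that an iterative method, AltMinGD, estimates this subspace with error proportional to the noise level $\sigma$, while the known methods of moments remain inexact even at $\sigma=0$. We ask whether better moments could replace iteration. For Gaussian covariates, noise and task parameters, and $r<m\le d$, we study all estimators that see only the averages over tasks of $p$ statistics.

Without noise, exact recovery from real-analytic statistics and $t\ge p$ tasks requires $p\ge\binom{d-m+r+1}{r}-1$, and $\binom dr^2$ statistics suffice for large $t$. With noise, we allow arbitrary measurable statistics, fixed as $t\to\infty$, whose averages are read with a perturbation far below their sampling error. For $Cr^2\le m\le d^{1/C}$ and $0<\sigma\le m^{-C}$, the number of statistics needed for the optimal rate is $d^{\Theta(\min\{r,\ \log(1/\sigma)/\log m\})}$. Two rounds of averaging attain the same rate with $d^2$ and $dr$ statistics.

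## 1 Introduction

A few-shot learner has many tasks and little data on each. If the tasks share a low-dimensional representation, it can estimate that representation from all of them and then fit only a few parameters per task. For linear representations, two kinds of estimators are common. A method of moments (MoM) averages a fixed statistic over the tasks and decodes the subspace from the average [2–5]. An alternating method also averages statistics, namely gradients, but recomputes them after every update of the subspace.

Thekumparampil et al. [1] found a qualitative difference between the two. With enough well-conditioned tasks, enough samples per task and a warm start, their AltMinGD has squared error $\widetilde O(\sigma^2dr/mt)$. The error of the moment estimators does not vanish with $\sigma$. Their Appendix G explains this for one second-order estimator.

This leaves open whether their guarantee can be achieved in a single round with other moments. Sampling error alone is no obstacle. In ordinary noiseless regression, the averages of $xx^\top$ and $yx$ both fluctuate, but the fluctuations cancel and least squares is exact. A lower bound must exclude every such cancellation, for every choice of statistics.

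**Contributions.** We work in the Gaussian instance of the model of [1] and allow any decoder, regardless of its cost.

- For $\sigma=0$, analytic statistics and $t\ge p$, exact recovery needs $p\ge\binom{d-m+r+1}{r}-1$. Conversely, $\binom dr^2$ polynomial statistics suffice when $t\ge\binom dr$ (Theorem 1).
- For $\sigma>0$, $d\ge m^C$ and $k\le r$, we give a finite-sample lower bound for slightly perturbed averages of any $d^{k/5}$ measurable statistics (Theorem 2). For fixed statistics and large $t$, the squared error exceeds the optimal rate by a factor of order at least $\min\{m^{-Ck}\sigma^{-2},d^{ck}\}$.
- A method with $d^{O(k)}$ moments matches this trade-off up to constants in the exponents when $m\ge Cr^2$ (Theorem 3 and Corollary 4). The same estimator can be computed in two rounds with at most $d^2$ averages each.

The noiseless bound uses a configuration from extremal set theory to exhibit many linearly independent statistics. For the noisy bound, we show that a small space of functions cannot, for most subspaces, contain a function that nearly vanishes on that subspace's data and still detects a change in it. The certificate is an inclusion–exclusion identity over $k$ orthogonal directions in the subspace, which is why $k\le r$.

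**Notations:** $C$ and $c$ are positive absolute constants that may change between occurrences. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $L^q$ norm of a random quantity. "Uniform" and "almost every" refer to Haar measure for frames and subspaces.

### 1.1 Related work

**Linear representation learning.** Moment estimators were analyzed in [2–4]. Niu et al. [5] showed that one with $d^2$ moments is nearly minimax optimal for well-conditioned tasks at constant noise, so our separation is a low-noise phenomenon. Cai et al. [6] obtain sharp rates for ill-conditioned linear tasks when $m\gtrsim d$. Yang and Wu [7] determine the minimax risk in our model at every noise level, with constants depending on $m$ and $r$. For $m>r$, many tasks and small noise, it is proportional to $\sigma^2$. These lower bounds apply to all estimators and therefore do not separate moments from iteration. We know of no earlier such separation in this model that holds for all choices of moments.

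**Estimation from averages.** The efficiency of a given set of moments is classical [8], and compressive learning gives sufficient numbers of moments for mixture models [9]. Interaction is known to be necessary for some problems under local privacy or communication constraints [10]. Statistical query bounds such as [11] allow an adversarial error in each average. That rules out the cancellation described above by assumption.

**Techniques.** The configuration in Theorem 1 is the extremal example for the set-pair inequality of Bollobás [12] and its subspace version by Lovász [13]. Using a signed measure with no low-degree part comes from the pattern matrix method [14] and from [11]. We also use Maronna's scatter equation [15] for truncation, and a group-invariant van Trees argument in the spirit of [16].

## 2 Problem Formulation: Meta-learning from Averaged Statistics

We use the Gaussian example of [1, Remark 4]. Throughout, $1\le r<m\le d$.

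**Assumptions 1.** *The unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. The tasks $z_1,\dots,z_t$ are independent copies of $z=(X,y)$, where*
$$y=XUv+\sigma\varepsilon .$$
*Here $X\in\mathbb R^{m\times d}$ and $\varepsilon\in\mathbb R^m$ have i.i.d. $\mathcal N(0,1)$ entries, $v\sim\mathcal N(0,\mathbf I_r/r)$, and $X,v,\varepsilon$ are independent.*

Write $\mathbb E_U$ for expectation given $U$, and $P=UU^\top$. The squared error of an orthonormal estimate $\widehat U$ with projector $\widehat P$ is
$$\Delta^2=\|(\mathbf I-P)\widehat U\|_F^2/r=\|\widehat P-P\|_F^2/(2r).$$

**Definition 1.** *A $p$-moment method with precision $\nu\ge0$ consists of a measurable map $\phi:\mathbb R^{m\times d}\times\mathbb R^m\to\mathbb R^p$ and a measurable decoder that computes $\widehat U$ from*
$$T=\frac1t\sum_{i=1}^t\phi(z_i)+\nu Z ,$$
*where $Z\sim\mathcal N(0,\mathbf I_p)$ is independent of the tasks. Both maps may depend on all parameters except $U$.*

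The subspace estimators of [2–5] use polynomial $\phi$ with $p\le d^2$. The definition also covers truncated moments, random features and one-shot averaging of locally trained models.

For arbitrary $\phi$, we need $\nu>0$ to make the count $p$ meaningful, since one exact real number can encode arbitrarily many counts. A typical choice is $\nu=t^{-2/3}$, which is negligible next to the sampling error $t^{-1/2}$.

## 3 A higher-order method of moments

Given an estimate $U_0$ and $A=XU_0$, an alternating step forms the residual $(\mathbf I-A(A^\top A)^{-1}A^\top)y$. We replace this projection by a polynomial. For $1\le k\le r$, let
$$M(A)=\begin{cases}(\mathbf I-AA^\top/m)^{2k},&k<r,\\[2pt] \dfrac{\det(A^\top A)}{\mathbb E\det(A^\top A)}\big(\mathbf I-A(A^\top A)^{-1}A^\top\big),&k=r,\end{cases}$$
and put $G_{U_0}(z)=X^\top M(A)\,yy^\top A$. Since $M(AO)=M(A)$ for orthogonal $O$, there is a scalar $\beta$ with
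$$\mathbb E\big[\operatorname{tr}(M)A^\top A+A^\top MA\big]=\beta\,\mathbf I_r .$$

Let $S=X^\top X$ and $h=X^\top y$. For $k<r$,
$$G_{U_0}=(\mathbf I-SU_0U_0^\top/m)^{2k}hh^\top U_0 .$$
For $k=r$, $G_{U_0}$ is a constant multiple of
$$\big[\det(U_0^\top SU_0)\mathbf I-SU_0\operatorname{adj}(U_0^\top SU_0)U_0^\top\big]hh^\top U_0 .$$
Both are polynomials of degree at most $2k+2$ in $(S,h)$. Their averages can therefore be computed from moments collected before $U_0$ is known.

**Algorithm 1** (PolyMoM of order $k$)

1. Let $T$ hold the averages of all monomials of degree at most $2k+2$ in $(S,h)$.
2. Let $U_0$ be the top $r$ eigenvectors of the average of $hh^\top$.
3. Compute from $T$ the average $\widehat G$ of $G_{U_0}$.
4. Return $\widehat U=\mathrm{QR}\big(U_0+\frac r\beta(\mathbf I-U_0U_0^\top)\widehat G\big)$.

**Number of moments and rounds**: The pair $(S,h)$ has $d(d+3)/2$ distinct entries, so $p\le d^{4k+4}$ for $d\ge4$. If a second round is allowed, one can average $hh^\top$, announce $U_0$, and then average $G_{U_0}$. This computes the same estimator from $d^2$ and $dr$ averages in polynomial time.

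## 4 Statistical limits of methods of moments

***Noiseless observations:*** We begin with exact recovery from exact averages.

**Theorem 1.** *Let Assumptions 1 hold with $\sigma=0$, and let $\nu=0$.*

*(a) Suppose that $\phi$ is real-analytic on $\mathbb R^{m\times d}\times\mathbb R^m$, that $t\ge p$, and that*
$$p+1<\binom{d-m+r+1}{r}.$$
*Then for every decoder and almost every $U$, the probability that $\Delta=0$ is zero.*

*(b) There is a method with polynomial $\phi$ and $p=\binom dr^2$ that has $\Delta=0$ almost surely, for every $U$ and every $t\ge\binom dr$.*

**Remark 1 (Tightness)**: For $m\le d/2$, both bounds on $p$ are $(d/r)^{\Theta(r)}$. The lower bound falls to $r$ at $m=d$, where each task can be solved alone. The condition $t\ge p$ excludes summaries that simply store a small dataset.

***Noisy observations:*** The next bound requires no smoothness or integrability of $\phi$.

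**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let Assumptions 1 hold with $\sigma>0$, $d\ge m^C$ and $U$ uniform. Let $1\le k\le r$ be an integer and $p\le d^{k/5}$. Then every $p$-moment method with precision $\nu>0$ satisfies, for all $t\ge1$ and $R>0$,*
$$\mathbb E\Delta^2\ \ge\ c\min\Big\{1,\ \frac1{\mathcal E}\cdot\frac{\sigma^2dr}{mt}\Big\},$$
*where*
$$\mathcal E=m^{Ck}\sigma^2+d^{-ck}+\mathbb P(\|\phi(z)\|>R)^{1/2}+\frac{R^4}{t^3\nu^4}.$$

**Remark 2 (An error floor)**: Suppose that $\phi$ does not depend on $t$ and that $\nu t^{3/4}\to\infty$. Letting $R$ grow slowly removes the last two terms of $\mathcal E$, so
$$\liminf_{t\to\infty}\ t\,\mathbb E\Delta^2\ \ge\ c\,\frac{dr}{m}\min\{m^{-Ck},\ \sigma^2d^{ck}\}.\tag{1}$$
This bound is independent of the noise throughout the range $\sigma^2\ge d^{-ck}$. For fixed $m,r,k$, that range extends to arbitrarily small noise as $d$ grows.

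**Theorem 3.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 hold with $m\ge Cr$ and $0\le\sigma\le1$, and let $\nu=o(t^{-1/2})$. For $1\le k\le r$, Algorithm 1 and its two-round version satisfy*
$$\limsup_{t\to\infty}\ t\sup_U\mathbb E_U\Delta^2\ \le\ C\,\frac{dr}{m}\Big(\sigma^2+(Cr/m)^{2k}\,\mathbf 1_{\{k<r\}}\Big).$$

**Corollary 4.** *Let $C$ be a sufficiently large absolute constant. Let Assumptions 1 hold with $Cr^2\le m\le d^{1/C}$ and $0<\sigma\le m^{-C}$. Let $t^{-3/4}\ll\nu\ll t^{-1/2}$ and fix $\Gamma\in[C,m]$. Let $p^*$ be the least $p$ for which some $p$-moment method, with $\phi$ independent of $t$, has*
$$\limsup_{t\to\infty}\ t\sup_U\mathbb E_U\Delta^2\le\Gamma\,\sigma^2dr/m .$$
*Then, with absolute implied constants,*
$$\log p^*=\Theta\Big(\min\Big\{r,\ \frac{\log(1/\sigma)}{\log m}\Big\}\log d\Big).$$

**Remark 3 (Few-shot example)**: Take $r=\lceil\log d\rceil$, $m=\lceil\log^3d\rceil$ and $\sigma=1/d$. One round needs $d^{\Theta(\log d/\log\log d)}$ averages to reach the optimal rate. Two rounds need $O(d^2)$.

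Theorems 1, 2 and 3 are proved in Appendices A, B and C. Corollary 4 is proved in Appendix C.

### 4.1 Moment complexity comparison

Table 1 places these results next to the guarantee of [1]. That guarantee requires $m$ to grow with $\log t$. The two-round method attains the same rate asymptotically with $m$ fixed, so both sides of our separation hold in the same regime.

Table 1: Squared error in units of $dr/mt$, under the assumptions of the cited results. The last four rows are limits as $t\to\infty$.

| Method | Rounds | Averages per round | Squared error |
|---|---|---|---|
| AltMinGD from a warm start [1] | logarithmic | $dr$ | $\widetilde O(\sigma^2)$ |
| PolyMoM, $k<r$ (Theorem 3) | 1 | $d^{4k+4}$ | $O(\sigma^2+(Cr/m)^{2k})$ |
| PolyMoM, $k=r$ (Theorem 3) | 1 | $d^{4r+4}$ | $O(\sigma^2)$ |
| Two-round version, $k=r$ | 2 | $d^2$ | $O(\sigma^2)$ |
| Lower bound (1), $k\le r$ | 1 | $\le d^{k/5}$ | $\Omega(\min\{m^{-Ck},\sigma^2d^{ck}\})$ |

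## 5 Conclusion

In the regimes above, the inexactness observed in [1] is shared by all methods of moments of moderate size. Each further factor $m^{-\Theta(1)}$ in the error floor costs a factor $d^{\Theta(1)}$ in the number of moments, until the floor disappears at $d^{\Theta(r)}$ moments.

Our results have three limitations. The constants in the exponents do not match. Theorem 2 needs $d\ge m^C$ for a large $C$. At exactly zero noise, we cover only analytic statistics. The bounds also concern averages only, and do not restrict streaming algorithms that adapt their statistics as tasks arrive.

# Appendix

Appendices A–C contain the proofs. Appendix D states the standard Gaussian facts that they use.

## A Analysis of the noiseless case

### A.1 Proof of Theorem 1(a)

Deleting redundant coordinates, we may assume that $1,\phi_1,\dots,\phi_p$ are linearly independent. Let $\mathcal V$ be their span and $\tilde\phi=(1,\phi)$. For any $U\in\mathbb R^{d\times r}$, let
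$$\mathcal Z_U=\{(X,XUv):X\in\mathbb R^{m\times d},\ v\in\mathbb R^r\}.$$
Call $U$ *degenerate* if a nonzero $g\in\mathcal V$ vanishes on $\mathcal Z_U$. Equivalently, $\tilde\phi(\mathcal Z_U)$ does not span $\mathbb R^{p+1}$.

**Only countably many nondegenerate subspaces can be recovered.** Let $U$ be nondegenerate and put $F(X,v)=\phi(X,XUv)$. No nonzero linear functional of $F$ is constant. Hence the partial derivatives of $F$, taken over all points, span $\mathbb R^p$, and $p$ points suffice for this.

Since $t\ge p$, the analytic map $(X_i,v_i)_{i\le t}\mapsto\sum_iF(X_i,v_i)$ has a Jacobian of rank $p$ somewhere, and so almost everywhere. It follows that $T$ has a Lebesgue density.

If the decoder returns $\operatorname{span}U$ with positive probability, the preimage of that subspace has positive Lebesgue measure. Preimages of distinct subspaces are disjoint, so this happens for only countably many subspaces.

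**Degenerate matrices form a null set.** If some $U$ is nondegenerate, then for suitable $X_j,v_j$ the analytic function $U\mapsto\det[\tilde\phi(X_j,X_jUv_j)]_{j=0}^p$ is not identically zero. It vanishes at every degenerate $U$, which proves the claim.

It remains to rule out that every $U$ is degenerate. Suppose so, and let
$$\mathcal D=\{(U,z):\tilde\phi(z)\in\operatorname{span}\tilde\phi(\mathcal Z_U)\}.$$
This set is measurable, being a projection of a closed set. Its section at each $U$ lies in the zero set of a nonzero analytic function. By Fubini's theorem, $\mathcal D$ is null.

For a standard Gaussian $z=(X,y)$, the subspace $\mathcal K(z)=\{\theta:X\theta\in\mathbb Ry\}$ is uniform of dimension $d-m+1$. Put $n=d-m+r+1$ and draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_n\in\mathbb R^d$. For every $r$-subset $J\subset\{1,\dots,n\}$, let $U_J=[\gamma_j]_{j\in J}$. Draw $z_J$ from the standard Gaussian law conditioned on
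$$\mathcal K(z_J)=\operatorname{span}\{\gamma_j:j\notin J\}.$$
Each pair $(U_J,z_J)$ is standard Gaussian, so almost surely none lies in $\mathcal D$. Fix such an outcome. For each $J$ there is then a $g_J\in\mathcal V$ that vanishes on $\mathcal Z_{U_J}$ and has $g_J(z_J)\ne0$.

Now let $J'\ne J$, write $z_{J'}=(X,y)$, and pick $j\in J\setminus J'$. Then $X\gamma_j=ay$ for some scalar $a$.

- If $a\ne0$, then $z_{J'}\in\mathcal Z_{U_J}$.
- If $a=0$, then $(X+\epsilon y\gamma_j^\top,y)\in\mathcal Z_{U_J}$ for all $\epsilon\neq0$.

By continuity, $g_J(z_{J'})=0$ in both cases. The $g_J$ are therefore linearly independent, so $p+1\ge\binom nr$. This is a contradiction. ∎

### A.2 Proof of Theorem 1(b)

Let $x_j$ be the rows of $X$. Define an element of $\bigwedge^r\mathbb R^d$ by
$$\omega(z)=\sum_{j=1}^{r+1}(-1)^{j-1}y_j\;x_1\wedge\dots\wedge x_{j-1}\wedge x_{j+1}\wedge\dots\wedge x_{r+1},$$
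and take $\phi=\omega\omega^\top$. When $y=X\theta$, Laplace expansion gives
$$\langle\omega(z),\eta\rangle=\langle x_1\wedge\dots\wedge x_{r+1},\ \theta\wedge\eta\rangle .$$
With $\theta=Uv$, this is the zero polynomial in $(X,v)$ exactly when $u_j\wedge\eta=0$ for every column $u_j$ of $U$. That holds exactly when $\eta$ is a multiple of $u_1\wedge\dots\wedge u_r$. For any other $\eta$, the inner product is nonzero almost surely.

Thus each new task almost surely lowers the dimension of the kernel of $\sum_i\phi(z_i)$, until the kernel is the line through $u_1\wedge\dots\wedge u_r$. This takes fewer than $\binom dr$ tasks, and the line determines $\operatorname{span}U$. ∎

## B Analysis of the noisy lower bound

### B.1 Proof of Theorem 2

**Proof sketch:** We bound the error through the Fisher information of $T$. We reduce that information to a projection of the score, and then bound the projection for every small space of functions.

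**Preliminaries:** Let $(U,\xi)$ be a uniform orthonormal $(r+1)$-frame. When the first column of $U$ moves towards $\xi$, the score of one complete observation $(X,v,y)$ is
$$s=v_1\langle X\xi,\varepsilon\rangle/\sigma .$$
Gaussian moments give
$$\|s\|_2^2=\mathcal I_0:=\frac{m}{r\sigma^2},\qquad\|s\|_4^2\le5\,\mathcal I_0 .\tag{2}$$
Let $s_i$ be the score of task $i$, and let $\mathcal I(U,\xi)=\|\mathbb E_U[\sum_is_i\mid T]\|_2^2$. For a space $\mathcal V$ of functions of $z$, let $\Pi_{\mathcal V}$ be the $L^2$ projection onto $\mathcal V$ under $\mathbb E_U$.

**Lemma B.1.** *Every decoder has $\mathbb E\Delta^2\ge\min\big\{\frac{d-r}{2d},\frac{d-r}{4\,\mathbb E\mathcal I}\big\}$.*

**Lemma B.2.** *Let $\mathcal B=\{\|\phi\|\le R\}$ and $\mathcal V=\operatorname{span}\{\mathbf 1_{\mathcal B},\phi_1\mathbf 1_{\mathcal B},\dots,\phi_p\mathbf 1_{\mathcal B}\}$. For every $(U,\xi)$,*
$$\mathcal I\le2t\Big(\|\Pi_{\mathcal V}s\|_2^2+5\,\mathcal I_0\,\mathbb P_U(\mathcal B^c)^{1/2}+27\,\mathcal I_0\frac{R^4}{t^3\nu^4}\Big).$$

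**Lemma B.3** (Main lemma). *Let $d\ge m^C$ and $1\le k\le r$. If $\mathcal V$ is spanned by at most $2d^{k/5}$ bounded measurable functions of $z$, then*
$$\mathbb E\|\Pi_{\mathcal V}s\|_2^2\le m^{Ck}+d^{-ck}\,\mathcal I_0 .$$

The proofs are in Sections B.2–B.5. Since $1\le\sigma^2\mathcal I_0$, Lemmas B.2 and B.3 and Jensen's inequality give $\mathbb E\mathcal I\le Ct\,\mathcal I_0\,\mathcal E$. Lemma B.1 and $d\ge2r$ then prove Theorem 2. ∎

### B.2 Proof of Lemma B.1

For a skew-symmetric matrix $J$, write $[J,P]=JP-PJ$. The score of $T$ along the path $e^{xJ}U$ is
$$\ell_J=\mathbb E_U\Big[\sum_i\langle X_iJUv^{(i)},\varepsilon_i\rangle/\sigma\ \Big|\ T\Big],$$
where $v^{(i)}$ is the parameter of task $i$.

By Haar invariance, the mean of $U\mapsto\mathbb E_U\langle\widehat P-P,[J,P]\rangle$ does not change when $U$ is replaced by $e^{xJ}U$. We differentiate at $x=0$, which is allowed because the integrand is bounded and the Gaussian scores have uniformly bounded second moments. This gives
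$$\mathbb E\|[J,P]\|_F^2=\mathbb E\big[\ell_J\langle\widehat P-P,[J,P]\rangle\big]+\mathbb E\langle\widehat P-P,[J,[J,P]]\rangle .$$

Sum over $J=e_ae_b^\top-e_be_a^\top$ with $a<b$. Each summand is bilinear in $J$, so for each $U$ the sum can be computed in any orthonormal basis. Use a uniform completion of $U$. Exactly $N=r(d-r)$ of the matrices $[J,P]$ are then nonzero. They are orthogonal with squared norm 2, and by symmetry each corresponding $\ell_J$ has mean square $\mathbb E\mathcal I$.

Also $\sum J^2=-(d-1)\mathbf I$ and $\sum JPJ=P-r\mathbf I$, so $\sum[J,[J,P]]=2(r\mathbf I-dP)$. The inner product of this matrix with $\widehat P-P$ is $d\|\widehat P-P\|_F^2$.

Put $\mathcal R=\mathbb E\|\widehat P-P\|_F^2$. Cauchy–Schwarz now yields
$$2N\le\sqrt{2N\,\mathbb E\mathcal I\cdot\mathcal R}+d\,\mathcal R .$$
One of the two terms on the right is at least $N$. Since $\mathbb E\Delta^2=\mathcal R/(2r)$, the lemma follows. ∎

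### B.3 Proof of Lemma B.2

Fix $(U,\xi)$ and let $u=s\mathbf 1_{\mathcal B}-\Pi_{\mathcal V}s$. It is supported on $\mathcal B$ and satisfies $\mathbb Eu=0$, $\mathbb E[u\phi]=0$ and $\|u\|_2^2\le\mathcal I_0$. The remainder $s-u$ has mean zero, so by (2),
$$\Big\|\sum_i(s_i-u_i)\Big\|_2^2=t\big(\|\Pi_{\mathcal V}s\|_2^2+\|s\mathbf 1_{\mathcal B^c}\|_2^2\big)\le t\big(\|\Pi_{\mathcal V}s\|_2^2+5\,\mathcal I_0\mathbb P(\mathcal B^c)^{1/2}\big).$$

It remains to treat $u$, and we may assume $\mathbb P(\mathcal B)>0$. Put
$$f=\frac{\phi-\mathbb E[\phi\mid\mathcal B]}{t\nu},\qquad Y=f(z_1)+Z,\qquad a=\frac{2R}{t\nu}.$$
Then $\|f\|\le a$ on $\mathcal B$. Since $T$ is a function of $(Y,z_2,\dots,z_t)$, exchangeability gives
$$\Big\|\mathbb E\Big[\sum_iu_i\,\Big|\,T\Big]\Big\|_2\le t\,\|\mathbb E[u_1\mid Y]\|_2 .$$

We claim that $\|\mathbb E[u_1\mid Y]\|_2^2\le\sqrt e\,a^4\mathcal I_0$. This is immediate for $a>1$, so let $a\le1$. With $\ell(x,z)=\exp(\langle x,f(z)\rangle-\|f(z)\|^2/2)$,
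$$\|\mathbb E[u_1\mid Y]\|_2^2=\mathbb E_{x\sim\mathcal N(0,\mathbf I)}\frac{(\mathbb E[u\,\ell(x,z)])^2}{\mathbb E\,\ell(x,z)} .$$
Jensen's inequality conditional on $\mathcal B$ bounds the denominator below by $\mathbb P(\mathcal B)/\sqrt e$. With primes denoting an independent copy, the mean of the numerator is
$$\mathbb E\big[uu'e^{\langle f,f'\rangle}\big]=\mathbb E\big[uu'(e^{\langle f,f'\rangle}-1-\langle f,f'\rangle)\big]\le a^4(\mathbb E|u|)^2\le a^4\,\mathbb P(\mathcal B)\,\mathcal I_0 .$$
This proves the claim. Combining the two parts and using $16\sqrt e<27$ proves the lemma. ∎

### B.4 Supporting lemmas for Lemma B.3

**A reference distribution.** Write $v=\rho\omega$, where $\rho=\|v\|$ and $\omega$ is an independent uniform unit vector. Put
$$\zeta=\frac{y}{\sqrt{\rho^2+\sigma^2}},\qquad\kappa=\frac{\rho}{\sqrt{\rho^2+\sigma^2}}<1 .$$
Under $\mathbb E_0$, let $X$, $\rho$ and $\zeta\sim\mathcal N(0,\mathbf I_m)$ be independent, with $y=\sqrt{\rho^2+\sigma^2}\,\zeta$.

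Given $U\omega=\theta$ and $\rho$, the vectors $X\theta$ and $\zeta$ are standard Gaussian with correlation $\kappa$. By Fact D.1, the density of $(X,\rho,\zeta)$ given $U\omega=\theta$, relative to the reference distribution, is
$$L_\theta=\sum_{\alpha\in\mathbb N^m}\kappa^{|\alpha|}H_\alpha(\zeta)H_\alpha(X\theta)\ \ge0 .$$
Its derivative in a unit direction $\xi\perp\theta$ is
$$\dot L_{\theta,\xi}=\sum_{\alpha\in\mathbb N^m}\sum_{j=1}^m\sqrt{\alpha_j+1}\;\kappa^{|\alpha|+1}H_{\alpha+e_j}(\zeta)\,H_\alpha(X\theta)\,(X\xi)_j .\tag{3}$$
Both series converge in $L^2$, because $(1-\kappa^2)^{-1}=1+\rho^2/\sigma^2$ has all moments. For bounded $g(z)$,
$$\mathbb E_Ug=\mathbb E_\omega\mathbb E_0[L_{U\omega}\,g],\qquad\mathbb E_U[sg]=\mathbb E_\omega\big[\omega_1\mathbb E_0[\dot L_{U\omega,\xi}\,g]\big].\tag{4}$$

Let $b=\lfloor d/(k+1)\rfloor$ and $\delta=\sqrt{k/b}$. The assumption $d\ge m^C$ ensures $b\ge16m^2$, and $\delta^k\le m^{Ck}d^{-k/2}$. Let $\tau$ be one coordinate of a uniform unit vector in $\mathbb R^b$, and put $\lambda_j=\mathbb E|\tau|^j$.

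**Lemma B.4.** *We have $\lambda_j\le\delta^{\min\{j,k\}}$. With sums over $\alpha\in\mathbb N^m$,*
$$\sum_\alpha\lambda_{|\alpha|}\le C,\qquad\sum_{|\alpha|\ge k}(|\alpha|+m)\lambda_{|\alpha|}\le m^{Ck}d^{-k/2}.$$

*Proof.* We have $\mathbb E\tau^{2j}\le(2j-1)!!/b^j\le(j/b)^j$, and $\lambda_j$ is nonincreasing. This gives the first claim.

The density of $\tau$ is at most $\sqrt b\,(1-x^2)^{(b-3)/2}$. Since $(1-|x|)^{-1}\le e^{|x|}/(1-x^2)$ and $b\ge16m^2$,
$$\mathbb E(1-|\tau|)^{-4m}\le\sqrt b\int_{\mathbb R}e^{4m|x|-bx^2/4}\,dx\le C .$$
The first sum equals $\mathbb E(1-|\tau|)^{-m}$, so it is bounded.

The second sum equals $m\sum_{j\ge k}\binom{m+j}{j}\lambda_j$. Using $\binom{m+k+i}{k+i}\le\binom{m+k}k\binom{m+k+i}i$ and $k<m$, it is at most
$$m\binom{m+k}k\,\mathbb E\big[|\tau|^k(1-|\tau|)^{-2m}\big]\le Cm\binom{m+k}k\delta^k,$$
where the last step is Cauchy–Schwarz. ∎

Let $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ be an orthonormal frame with $n\le k+1$. Consider square-integrable functions
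$$K_{\boldsymbol\theta}=\sum_{\boldsymbol\alpha\in(\mathbb N^m)^n}c_{\boldsymbol\alpha}(\rho,\zeta)\prod_{l=1}^nH_{\alpha^l}(X\theta_l),$$
whose coefficients do not depend on the frame. The *degree* of the term $\boldsymbol\alpha=(\alpha^1,\dots,\alpha^n)$ is $|\boldsymbol\alpha|=\sum_l|\alpha^l|$. Define the norm
$$\|K\|_*^2=\sum_{\boldsymbol\alpha}\mathbb E[c_{\boldsymbol\alpha}^2]\prod_l\lambda_{|\alpha^l|} .$$

**Lemma B.5** (Smoothing). *For a uniform frame and a fixed square-integrable vector-valued $f(X,\rho,\zeta)$,*
$$\mathbb E_{\boldsymbol\theta}\big\|\mathbb E_0[K_{\boldsymbol\theta}f]\big\|^2\le\|K\|_*^2\;\mathbb E_0\|f\|^2 .$$

*Proof.* It suffices to treat scalar $f$. Generate the frame by choosing $n$ mutually orthogonal $b$-dimensional subspaces uniformly, and then an independent uniform unit vector in each. Condition on the subspaces. For two independent frames in them, Fact D.1 gives
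$$Q(\boldsymbol\theta,\boldsymbol\theta'):=\mathbb E_0[K_{\boldsymbol\theta}K_{\boldsymbol\theta'}]=\sum_{\boldsymbol\alpha}\mathbb E[c_{\boldsymbol\alpha}^2]\prod_l\langle\theta_l,\theta_l'\rangle^{|\alpha^l|}.$$
Hence $\mathbb E_{\boldsymbol\theta'}|Q|\le\|K\|_*^2$ for every $\boldsymbol\theta$. With $F(\boldsymbol\theta)=\mathbb E_0[K_{\boldsymbol\theta}f]$,
$$\mathbb EF^2=\mathbb E_0\big[f\,\mathbb E_{\boldsymbol\theta}[FK_{\boldsymbol\theta}]\big]\le\|f\|_2\big(\mathbb E[F(\boldsymbol\theta)F(\boldsymbol\theta')Q]\big)^{1/2}\le\|f\|_2\|K\|_*(\mathbb EF^2)^{1/2}.$$
The last step uses $2|FF'|\le F^2+F'^2$. ∎

The next lemma approximates a reweighting of the reference distribution by bounded signed reweightings of the distributions $L_{\theta_l}$.

**Lemma B.6** (Certificate). *There is a function $W(\zeta)\ge1$ with $\|W\|_2\le m^{Ck}$, and there are functions $B_1,\dots,B_k$ of $(\rho,\zeta,X\theta_1,\dots,X\theta_k)$ with $|B_l|\le1$, such that*
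$$K_{\boldsymbol\theta}=\frac1W-\sum_{l=1}^kB_lL_{\theta_l}\quad\text{satisfies}\quad\|K\|_*^2\le m^{Ck}d^{-k/2}.$$

*Proof.* Fix $(\rho,\zeta)$ and expand in the independent Gaussian vectors $a_l=X\theta_l$. Let $F_l=\prod_{i<l}(1-L_{\theta_i})$. Telescoping gives
$$1-\sum_{l=1}^kF_lL_{\theta_l}=F_{k+1}.$$
Each factor of $F_{k+1}$ has mean zero, so $F_{k+1}$ has no term of degree below $k$.

We now replace $F_l$ by a bounded function with the same low-degree terms. Let $f$ be a polynomial of degree below $k$ in $(a_1,\dots,a_{l-1})$. By Fact D.2, each Hermite coefficient satisfies $|\hat f(\boldsymbol\alpha)|\le\|f\|_2\le3^k\|f\|_1$. The Hahn–Banach theorem therefore gives, for each $|\boldsymbol\alpha|<k$, a function $\eta_{l,\boldsymbol\alpha}(a_1,\dots,a_{l-1})$ such that
$$|\eta_{l,\boldsymbol\alpha}|\le3^k,\qquad\mathbb E[\eta_{l,\boldsymbol\alpha}f]=\hat f(\boldsymbol\alpha)\quad\text{for all such }f .$$
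These functions do not depend on $(\rho,\zeta)$. Put
$$\widetilde F_l=\sum_{|\boldsymbol\alpha|<k}\widehat{F_l}(\boldsymbol\alpha)\,\eta_{l,\boldsymbol\alpha},\qquad W=3^k\sum_{\substack{\boldsymbol\alpha\in(\mathbb N^m)^k\\|\boldsymbol\alpha|<k}}\prod_{i=1}^k|H_{\alpha^i}(\zeta)|,\qquad B_l=\frac{\widetilde F_l}W .$$
Since $|\widehat{F_l}(\boldsymbol\alpha)|\le\prod_i|H_{\alpha^i}(\zeta)|$, we have $|B_l|\le1$. The term $\boldsymbol\alpha=0$ gives $W\ge1$. The sum defining $W$ has at most $(mk+1)^k$ terms, each of $L^2$ norm at most $(2k)^{k/2}$ by Hölder's inequality and Fact D.2. Hence $\|W\|_2\le m^{Ck}$.

Next,
$$WK=F_{k+1}+\sum_l(F_l-\widetilde F_l)L_{\theta_l}.$$
The difference $F_l-\widetilde F_l$ has no term of degree below $k$ and does not involve $a_l$. So $K$ has no such term either. Thus $K$ is the part of $-\sum_lB_lL_{\theta_l}$ of degree at least $k$.

The coefficient of $B_lL_{\theta_l}$ at $(\boldsymbol\alpha',\alpha)$, where $\alpha$ is the index for $a_l$, equals $\widehat{B_l}(\boldsymbol\alpha')\kappa^{|\alpha|}H_\alpha(\zeta)$. For every $(\rho,\zeta)$ we have $\sum_{\boldsymbol\alpha'}\widehat{B_l}(\boldsymbol\alpha')^2\le1$. The weight $\prod\lambda$ of a term is at most $\lambda_{|\alpha|}$. When the total degree is at least $k$, it is also at most $\delta^k$, by Lemma B.4. The triangle inequality and Lemma B.4 give
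$$\|K\|_*^2\le k^2\Big((m+1)^k\delta^k+\sum_{|\alpha|\ge k}\lambda_{|\alpha|}\Big)\le m^{Ck}d^{-k/2}.\qquad∎$$

### B.5 Proof of Lemma B.3

Let the coordinates of a bounded map $\psi(z)\in\mathbb R^q$ span $\mathcal V$, with $q\le2d^{k/5}$. Fix $\gamma>0$, write $g_a=\langle a,\psi\rangle$, and set
$$\mathcal J_\gamma(U,\xi)=\sup_{a\ne0}\frac{(\mathbb E_U[sg_a])^2}{\mathbb E_Ug_a^2+\gamma\|a\|^2}\ \le\ \mathcal I_0 .$$
As $\gamma\downarrow0$, this increases to $\|\Pi_{\mathcal V}s\|_2^2$. It therefore suffices to bound $\mathbb E\mathcal J_\gamma$ uniformly in $\gamma$. Take $W$ and $K$ from Lemma B.6.

**Truncation.** Let $\Lambda=d^{9k/40}$. For $\Sigma\succ0$, put $w_\Sigma=(1+\psi^\top\Sigma^{-1}\psi/\Lambda)^{-1}$. The map
$$\Sigma\mapsto\gamma\mathbf I+\mathbb E_0[w_\Sigma\psi\psi^\top/W]$$
is continuous, bounded and increasing in the semidefinite order. Its iterates from $\gamma\mathbf I$ thus increase to a fixed point $\Sigma$. Write $w=w_\Sigma$ and $\chi=\Sigma^{-1/2}\psi$. Then
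$$w\|\chi\|^2=\Lambda(1-w)\le\Lambda,\qquad\mathbb E_0[w\chi\chi^\top/W]\preceq\mathbf I .\tag{5}$$
Taking the trace gives $\mathbb E_0[(1-w)/W]\le q/\Lambda\le2d^{-k/40}$. By Cauchy–Schwarz,
$$\mathbb E_0(1-w)\le\big(\mathbb E_0W\cdot\mathbb E_0[(1-w)/W]\big)^{1/2}\le m^{Ck}d^{-k/80}.$$
Lemma B.4 gives $\|L\|_*\le C$. So (4) and Lemma B.5 imply that the mean of $\mathbb E_U(1-w)$ over $U$ is at most $m^{Ck}d^{-k/160}$. By (2), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\,\mathbb E_U[s^2(1-w)^2]\le m^{Ck}d^{-k/320}\,\mathcal I_0 .\tag{6}$$

**Lower bound on the denominator.** Given $U$, let $\boldsymbol\theta$ be a uniform $k$-frame in $\operatorname{span}U$. This is where $k\le r$ is needed. Each $\theta_l$ is distributed as $U\omega$, and unconditionally the frame is uniform in $\mathbb R^d$. Define
$$N_U=\mathbb E_{\boldsymbol\theta\mid U}\,\mathbb E_0[K_{\boldsymbol\theta}\,w\chi\chi^\top].$$
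Lemmas B.5 and B.6 and (5) give $\mathbb E\|N_U\|_F^2\le m^{Ck}d^{-k/2}\Lambda^2$. Therefore the event $\mathcal G=\{\|N_U\|\le1/2\}$ satisfies
$$\mathbb P(\mathcal G^c)\le m^{Ck}d^{-k/20}.\tag{7}$$

Substitute $1/W=\sum_lB_lL_{\theta_l}+K_{\boldsymbol\theta}$ into the fixed-point equation and average over $\boldsymbol\theta$. Since $wB_l\le1$ and $L_{\theta_l}\ge0$, (4) gives, for all $a$,
$$a^\top\Sigma a-\gamma\|a\|^2=\mathbb E_0[wg_a^2/W]\le k\,\mathbb E_Ug_a^2+\|N_U\|\,a^\top\Sigma a .$$
On $\mathcal G$, it follows that
$$a^\top\Sigma a\le2k\big(\mathbb E_Ug_a^2+\gamma\|a\|^2\big)\quad\text{for all }a.\tag{8}$$

**Upper bound on the numerator.** Let $\mathbf e=\mathbb E_U[sw\chi]$. By (4) and Jensen's inequality,
$$\mathbb E\|\mathbf e\|^2\le\mathbb E\big\|\mathbb E_0[\dot L_{\theta,\xi}\,w\chi]\big\|^2,$$
where $(\theta,\xi)$ is a uniform 2-frame. Split (3) into $\dot L^{\rm lo}$, the terms with $|\alpha|<k$, and the remainder $\dot L^{\rm hi}$.

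Given $\rho$, the function $\dot L^{\rm lo}$ is a Gaussian polynomial of degree at most $2k$, with squared $L^2$ norm at most $(m+k)(m+1)^k$. Fact D.2 and Cauchy–Schwarz give $\mathbb E_0[W(\dot L^{\rm lo})^2]\le m^{Ck}$. For every unit vector $u$, (5) then gives
$$\big(\mathbb E_0[\dot L^{\rm lo}w\langle u,\chi\rangle]\big)^2\le\mathbb E_0[W(\dot L^{\rm lo})^2]\;\mathbb E_0[w\langle u,\chi\rangle^2/W]\le m^{Ck}.$$

For the remainder, Lemma B.4 gives $\|\dot L^{\rm hi}\|_*^2\le m^{Ck}d^{-k/2}$. By Lemma B.5 and (5), its contribution has mean square at most $m^{Ck}d^{-k/2}\Lambda\le m^{Ck}$. Hence
$$\mathbb E\|\mathbf e\|^2\le m^{Ck}.\tag{9}$$

**Putting them together.** We have
$$\mathbb E_U[sg_a]=\langle\Sigma^{1/2}a,\mathbf e\rangle+\mathbb E_U[s(1-w)g_a].$$
Apply Cauchy–Schwarz to both terms, and use (8) on $\mathcal G$. This yields
$$\mathcal J_\gamma\le\mathcal I_0\mathbf 1_{\mathcal G^c}+4k\|\mathbf e\|^2+2\,\mathbb E_U[s^2(1-w)^2].$$
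By (6), (7) and (9),
$$\mathbb E\mathcal J_\gamma\le m^{C_1k}+m^{C_1k}d^{-k/320}\,\mathcal I_0$$
for an absolute constant $C_1$. So far the only condition used on $d$ is $b\ge16m^2$. If also $d\ge m^{640C_1}$, the second term is at most $d^{-k/640}\mathcal I_0$. Monotone convergence as $\gamma\downarrow0$ completes the proof. ∎

## C Analysis of PolyMoM (Algorithm 1)

### C.1 Proof of Theorem 3

**Mean of the update.** Fix an orthonormal $U_0$ with projector $P_0$. Put $A=XU_0$ and $X_\perp=X(\mathbf I-P_0)$, which are independent. With $a=U_0^\top Uv$ and $\theta_\perp=(\mathbf I-P_0)Uv$, we have $y=Aa+X_\perp\theta_\perp+\sigma\varepsilon$.

In $X_\perp^\top Myy^\top A$, the terms that are odd in $X_\perp$ or in $\varepsilon$ have mean zero. Given $(A,v)$, the two remaining terms have means $\operatorname{tr}(M)\,\theta_\perp a^\top A^\top A$ and $\theta_\perp a^\top A^\top MA$. Therefore
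$$(\mathbf I-P_0)\,\mathbb E_UG_{U_0}=\frac\beta r(\mathbf I-P_0)PU_0 .\tag{10}$$

For $k<r$, we have $M\succeq0$ and $\operatorname{tr}M\ge m-r$, so $\beta\ge m(m-r)$. For $k=r$, homogeneity of $\det(A^\top A)$ gives
$$\mathbb E[\det(A^\top A)\|A\|_F^2]=(mr+2r)\,\mathbb E\det(A^\top A),$$
so $\beta=(m+2)(m-r)$. In both cases $\beta\ge m^2/2$.

**Linearization.** In this paragraph, $O(\cdot)$ may depend on $d,m,r,k$, but not on $U$ or $t$. Let $E=T-\mathbb E_UT$, so that $\mathbb E_U\|E\|^4=O(t^{-2})$. We have
$$\mathbb E_Uhh^\top=\frac{m(m+1)}rP+m(1+\sigma^2)\mathbf I .$$
By the Davis–Kahan theorem, some orthonormal basis $U'$ of $\operatorname{span}U$ satisfies $\|U_0-U'\|=O(\|E\|)$.

Write $\widehat G=\mathcal A(U_0)T$, where the linear map $\mathcal A(U_0)$ is polynomial in $U_0$. By (10), the matrix orthonormalized in Step 4 is
$$\widetilde U=U_0+(\mathbf I-P_0)PU_0+\frac r\beta(\mathbf I-P_0)\mathcal A(U_0)E .$$
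Since $\widetilde U^\top\widetilde U\succeq\mathbf I$, orthonormalization does not increase $\|(\mathbf I-P)\widetilde U\|_F$. Applying $\mathbf I-P$ to the first two terms gives $(\mathbf I-P)U_0U_0^\top(\mathbf I-P)U_0$, which is $O(\|E\|^2)$. Hence
$$\sqrt r\,\Delta\le\frac r\beta\|(\mathbf I-P)\mathcal A(U')E\|_F+O(\|E\|^2).$$

The formulas of Section 3 give $\mathcal A(UO)E=(\mathcal A(U)E)O$ for orthogonal $O$, so we may replace $U'$ by $U$. The perturbation contributes $O(\nu^2)=o(1/t)$ to the mean square, and so does a separate perturbation in a second round. At $U_0=U$, the matrix $X_\perp$ is independent of $(A,y)$. Therefore
$$\limsup_t\ t\sup_U\mathbb E_U\Delta^2\le\frac{r(d-r)}{\beta^2}\mathbb E\big[\|My\|^2\|A^\top y\|^2\big]\le\frac{4dr}{m^4}\|My\|_4^2\,\|A^\top y\|_4^2 ,\tag{11}$$
where now $y=Av+\sigma\varepsilon$.

**Variance.** Since $\sigma\le1$, Fact D.3 gives $\|A^\top y\|_4\le C(m+\sqrt{mr})\le Cm$.

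For $k<r$, let $D=\mathbf I_r-A^\top A/m$. Then $MA=AD^{2k}$ and $\|M\|\le1+\|D\|^{2k}$. Integrating the tail in Fact D.3 gives
$$\big(\mathbb E\|D\|^{16k}\big)^{1/(16k)}\le C\sqrt{r/m}\le1 .$$
By Hölder's inequality, $\|My\|_4\le C\sqrt m\,\big((Cr/m)^k+\sigma\big)$.

For $k=r$, we have $MA=0$. By Fact D.3,
$$\frac{\mathbb E\det(A^\top A)^4}{(\mathbb E\det(A^\top A))^4}=\prod_{j=0}^{r-1}\prod_{i=1}^3\Big(1+\frac{2i}{m-j}\Big)\le e^{12}.$$
Hence $\|My\|_4\le C\sigma\sqrt m$. Substituting these bounds into (11) proves the theorem. ∎

### C.2 Proof of Corollary 4

Let $x=\log(1/\sigma)/\log m$, so $x\ge C$. Let $C_2\ge1$ and $c_2$ be the constants of Theorem 2, and let $C_3$ be that of Theorem 3.

For the upper bound, $m\ge Cr^2$ gives $(C_3r/m)^2\le1/m$. Take $k=\min\{r,\lceil2x\rceil\}$. The bound of Theorem 3 is then at most $2C_3\sigma^2dr/m\le\Gamma\sigma^2dr/m$. So $p^*\le d^{4k+4}$.

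For the lower bound, take $k=\min\{r,\lfloor x/C_2\rfloor\}\ge1$, so that $m^{C_2k}\sigma^2\le\sigma$. Suppose that $p\le d^{k/5}$. Apply Theorem 2 with $R\to\infty$ and $R^4=o(t^3\nu^4)$ to get
$$\liminf_t\ t\sup_U\mathbb E_U\Delta^2\ge\frac{c_2}{\sigma+d^{-c_2}}\cdot\frac{\sigma^2dr}m .$$
For large $C$, we have $\sigma+d^{-c_2}\le m^{-C}+m^{-c_2C}<c_2/m$. The right side therefore exceeds $\Gamma\sigma^2dr/m$, and so $p^*>d^{k/5}$.

Both choices of $k$ are within absolute constant factors of $\min\{r,x\}$. ∎

## D Technical facts

**Fact D.1** (Hermite polynomials and Mehler's formula [17]). *Let $H_\alpha$, $\alpha\in\mathbb N^m$, be the orthonormal Hermite polynomials for $\mathcal N(0,\mathbf I_m)$. Then $\partial_jH_{\alpha+e_j}=\sqrt{\alpha_j+1}\,H_\alpha$. If $a,a'$ are jointly Gaussian and standard with $\mathbb E[a'a^\top]=\kappa\mathbf I$, then*
$$\mathbb E[H_\alpha(a)H_{\alpha'}(a')]=\kappa^{|\alpha|}\mathbf 1_{\{\alpha=\alpha'\}} .$$
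*For $|\kappa|<1$, their joint density relative to an independent pair is $\sum_\alpha\kappa^{|\alpha|}H_\alpha(a)H_\alpha(a')$.*

**Fact D.2** (Hypercontractivity [17, Chapter 5]). *A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$. Since $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, it also satisfies $\|f\|_2\le3^j\|f\|_1$.*

**Fact D.3** (Gaussian matrices). *Let $A\in\mathbb R^{m\times r}$ be standard Gaussian and $u\ge0$. With probability at least $1-2e^{-u^2/2}$, all singular values of $A$ lie within $\sqrt r+u$ of $\sqrt m$ [18, Corollary 5.35]. By Gram–Schmidt, $\det(A^\top A)$ is a product of independent $\chi^2$ variables with $m,m-1,\dots,m-r+1$ degrees of freedom.*
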